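# Characterizing Partial Derivatives by Branching Programs in Two Coordinate Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which polynomials keep a small read-once oblivious algebraic branching program (ROABP) under invertible linear changes of the variables. By a theorem of Klivans and Shpilka, it is sufficient that the partial derivatives span a low-dimensional space. We show that this is also necessary, and that one change of variables reveals it. Over every field we construct an explicit invertible matrix $A_n$ such that, if $f(x)$ and $f(A_nx)$ have ROABPs of width $w$ in any two orders, then the partial derivatives of $f$ span a space of dimension $w^{O(1)}$. The same holds for oblivious programs that read each variable a constant number of times. For a fixed order we classify the rational block matrices with the analogous property: the only obstruction is a quadratic form that is diagonal in both coordinate systems. In contrast, the Fourier matrix fails, and so does a random real matrix, with probability one.

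## 1 Introduction

Suppose that a polynomial $f$ has a small multiplicity automaton, so that the algorithm of Beimel *et al.* [4] learns it efficiently. This property depends on the coordinates in which $f$ is written. Which polynomials have it in all coordinate systems? How many coordinate systems must we inspect to be sure? To our knowledge these questions have not been considered before. The answer to the first turns out to be a familiar class, and the answer to the second is two.

### 1.1 Hankel Matrices and Partial Derivatives

The size of a multiplicity automaton for $f$ is governed by the ranks of the blocks of its Hankel matrix. The largest of these ranks, $w(f)$, is also the least width of an ROABP for $f$ in the given variable order [14]. Klivans and Shpilka [12] proved that $w(f)\le D(f)$, where $D(f)$ is the dimension of the space of partial derivatives of $f$ [15], and they based their learning algorithms on inequalities of this kind. Since $D(f)$ does not depend on the coordinates, it bounds the width in every coordinate system.

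Within one coordinate system there is no converse. The monomial $x_1\cdots x_n$ has width $1$ in every order and $2^n$ independent derivatives. In particular, the equality asserted for multilinear polynomials in [12, Theorem 17] does not hold (see Example 5), although the learning results there need only the inequality. We look for the correct converse.

### 1.2 Our Results

Write $f\circ A$ for $f(Ax)$. Our main result is that two coordinate systems determine $D(f)$ up to a polynomial.

- Over every field there is an explicit invertible matrix $A_n$ with the following property. If $f$ and $f\circ A_n$ have read-$k$ oblivious branching programs of width $w$, with arbitrary reading orders, then $D(f)\le w^{(2k)^{O(k)}}$ (Theorem 16). The bound depends on neither $n$ nor the degree.

The exponent here is large even for $k=1$. Stronger hypotheses give small exponents.

- If $n$ is even and $f$ has width at most $w$ in every coordinate system, then $D(f)\le w^4$. No smaller exponent is valid over all fields (Theorem 11).
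- If $X,Y,Z$ are blocks of variables of equal length and $g=f(X+Y,\,X+Y+Z,\,Y+Z)$, then $D(f)\le (w(f)w(g))^3$. The exponent $3$ is optimal (Theorem 19).

We also ask which matrices behave in this way.

- An invertible rational matrix $A$, acting on blocks of variables, gives a polynomial bound on $D(f)$ if and only if there is no nonzero diagonal matrix $\Lambda$ for which $A^{\mathsf T}\Lambda A$ is diagonal (Theorem 21).
- The Fourier matrix gives no polynomial bound. Neither does any finite set of matrices with algebraically independent entries (Theorem 23). Thus our construction has a property that almost every real matrix lacks.

### 1.3 Our Techniques

We extend the Hankel rank to a quantity $\rho_f(U,W)$, defined for any two subspaces of $V=\mathbb F^n$, such that $D(f)=\rho_f(V,V)$. For disjoint sets of coordinates it is the coefficient version of the evaluation dimension used by Anderson *et al.* [2]. Our basic tool is the inequality
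$$\rho_f(U,W_1+W_2)\le\rho_f(U,W_1)\,\rho_f(U,W_2).$$
Its proof combines two known devices: a generic shift of the variables (see e.g. [10]) and counting leading monomials through their projections (see e.g. [11]).

The inequality says that having small rank behaves like orthogonality. In these terms, an oblivious program makes each sparse vector orthogonal to most coordinate vectors. We see this by cutting the program into segments, as in [16, 8, 2]. We then use a low-density parity-check code to build two bases with two properties. The vectors that are sparse in both bases span $V$, and any large part of the union of the bases also spans $V$. Together these make $V$ orthogonal to itself.

For the classification we recover a bilinear form from the orthogonality relation, by the classical coordinatization method of projective geometry (compare [7]). Over $\mathbb C$ an orthogonality relation can also come from a Hermitian form. Our negative results turn such forms into polynomials.

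### 1.4 The Relationship to Lower Bounds

Earlier work bounds branching programs in terms of partial derivatives. The strongest such result we know is due to Bhargava and Tengse [6], who obtain a commutative ROABP of width polynomial in $D(f)$ over $\mathbb C$. In the other direction, it is standard that $D(f)$ is a Hankel rank of $f(u+v)$. That identity doubles the number of variables and depends on their order. For instance, $\prod_i(u_i+v_i)$ has width $2$ when the variables are interleaved.

For invertible changes of variables, particular examples were known. Saha and Thankey [18] give sparse polynomials that require exponential ROABP width after such a change, and Armand *et al.* [3] prove that several other closure properties fail. Theorem 16 turns the phenomenon into a general statement. One matrix works for *every* polynomial with a small program and superpolynomially many independent derivatives, and the resulting lower bound holds against any constant number of reads. For $x_1\cdots x_n$ it has the form $\exp(n/k^{O(k)})$ that [2] obtained for a specific polynomial.

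The exceptional role of quadratic forms resembles that of Gaussians in the Darmois–Skitovich theorem. See [1] for related functional equations.

### 1.5 Organization

Section 2 gives definitions and examples. Section 3 proves the product inequality, and Section 4 proves the main theorem. Section 5 treats rational matrices, and Section 6 treats random and Fourier matrices.

## 2 Preliminaries

The field $\mathbb F$ is arbitrary unless stated otherwise, and $f\in\mathbb F[x_1,\dots,x_n]$ is nonzero. We write $e_1,\dots,e_n$ for the standard basis of $V=\mathbb F^n$, and $E_S$ for the span of $\{e_i:i\in S\}$.

### 2.1 Hankel Matrices and Branching Programs

**Definition 1.** *Let $u,v$ be disjoint tuples of variables. The* rank *of a polynomial $F(u,v)$ is the rank of the matrix whose $(\alpha,\beta)$ entry is the coefficient of $u^\alpha v^\beta$. We write $H_j(f)$ for this matrix when $u=(x_1,\dots,x_j)$ and $v=(x_{j+1},\dots,x_n)$. Let $w(f)=\max_j\operatorname{rank}H_j(f)$, and let $\bar w(f)$ be the largest rank of $f$ over all partitions of the variables into two tuples.*

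Equivalently, the rank is the least $r$ such that $F=\sum_{i\le r}a_i(u)b_i(v)$. It is unchanged by field extensions, and it does not increase under separate substitutions for $u$ and for $v$. The Hankel blocks in [12] list values instead of coefficients. They have the same ranks when $|\mathbb F|$ exceeds the individual degrees.

**Definition 2.** *An* oblivious algebraic branching program *of width $w$ is an expression $f=M_1(x_{i_1})\cdots M_L(x_{i_L})$. Each* layer *$M_t$ is a matrix of univariate polynomials with at most $w$ rows and $w$ columns, $M_1$ has one row, and $M_L$ has one column. The program is* read-$k$ *if each variable is read by at most $k$ layers. An* ROABP *is a read-$1$ program.*

**Theorem 3.** [14] *The least width of an ROABP for $f$ in the order $x_1,\dots,x_n$ is $w(f)$.*

### 2.2 Partial Derivatives

**Definition 4.** *For a monomial $M$, let $\partial f/\partial M$ be the coefficient of $M(u)$ in $f(u+x)$. Let $\operatorname{rank}_j(f)$ be the dimension of the span of these polynomials as $M$ ranges over the monomials in the first $j$ variables. Put $D(f)=\operatorname{rank}_n(f)$.*

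These are the normalized derivatives of [12], written so that they make sense in every characteristic. By definition $D(f)$ is the rank of $f(u+v)$. Hence, for invertible $A$,
$$w(f\circ A)\le\bar w(f\circ A)\le D(f\circ A)=D(f).\tag{1}$$

**Example 5.** For $f=x_1\cdots x_n$ we have $\operatorname{rank}H_j(f)=1$ and $\operatorname{rank}_j(f)=2^j$. The polynomial $\prod_{i=1}^n(x_0+x_i)$ also has $D=2^n$, and in [12, Section 4.2] it is said to have exponential Hankel rank. However, if $|\mathbb F|>n$, interpolation in $x_0$ writes it as a sum of $n+1$ products of univariate polynomials, so $\bar w\le n+1$.

### 2.3 Powers of Quadratic Forms

Several of our examples rest on the following standard facts. Part (b) is due to Reznick [17].

**Lemma 6.** *(a) If $q=q_1(u)+q_2(v)+\sum_{i=1}^b g_i(u)g'_i(v)$, then $q^a$ has rank at most $(a+1)^{b+1}$.*

*(b) If $q$ is a quadratic form of rank $r$ in characteristic zero, then $D(q^a)\ge\binom{a+r-1}{a}$.*

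*Proof.* Part (a) follows from the multinomial theorem. For (b), extend the field and change coordinates so that $q=x_1^2+\dots+x_r^2$. The coefficients are now rational, so we may compute the rank over $\mathbb R$. There $q^a$ is a positive multiple of $\mathbb E(\gamma\cdot x)^{2a}$, where $\gamma$ is a standard Gaussian vector in $\mathbb R^r$. Up to a constant factor, the coefficients of $u^\alpha v^\beta$ in $q(u+v)^a$ with $|\alpha|=|\beta|=a$ form the Gram matrix of the linearly independent random variables $\gamma^\alpha/\alpha!$. □

## 3 Bounding Partial Derivatives via Hankel Rank

In this section we place Hankel ranks and partial derivatives in a single family of ranks, and prove the inequality that connects them.

**Definition 7.** *Let $U,W\subseteq V$ be spanned by the columns of matrices $B,C$, and let $z=(z_1,\dots,z_n)$ be new variables. Define $\rho_f(U,W)$ to be the rank of $f(z+Bu+Cv)$ as a polynomial in $u,v$ over the field $\mathbb F(z)$.*

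If the columns of $B'$ lie in $U$, then $B'=BR$ for some matrix $R$, and replacing $B$ by $B'$ is a substitution for $u$. So $\rho_f$ is well defined and is monotone in each argument. It is also symmetric, and $\rho_f(0,W)=1$.

**Lemma 8.** *For invertible $A$ we have $\rho_{f\circ A}(U,W)=\rho_f(AU,AW)$. Moreover,*
$$\rho_f(E_{\le j},E_{>j})=\operatorname{rank}H_j(f),\qquad \rho_f(E_{\le j},V)=\operatorname{rank}_j(f),\qquad \rho_f(V,V)=D(f).$$

*Proof.* The first claim holds because $z\mapsto Az$ induces an automorphism of $\mathbb F(z)$. If $U+W=V$, then $z=Bu_0+Cv_0$ for some vectors $u_0,v_0$ over $\mathbb F(z)$. Translating $u$ and $v$ shows that $\rho_f(U,W)$ is then the rank of $f(Bu+Cv)$. The three identities follow. □

**Theorem 9.** *For all subspaces $U,W_1,W_2\subseteq V$,*
$$\rho_f(U,W_1+W_2)\le\rho_f(U,W_1)\,\rho_f(U,W_2).$$

*Proof.* Let the columns of $B,C_1,C_2$ span $U,W_1,W_2$. Put $K=\mathbb F(z)$ and $F=f(z+Bu+C_1s+C_2t)$. Let $P\subseteq K[s,t]$ be the $K$-span of the coefficients of $F$, viewed as a polynomial in $u$. Then $\dim P=\rho_f(U,W_1+W_2)$.

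Fix a monomial order. The nonzero members of $P$ have exactly $\dim P$ different leading monomials $s^\alpha t^\beta$. We show that at most $\rho_f(U,W_1)$ values of $\alpha$ occur. By symmetry at most $\rho_f(U,W_2)$ values of $\beta$ occur, and the theorem follows.

Suppose that the leading monomials of $p_1,\dots,p_r\in P$ have distinct values of $\alpha$. In any sum $\sum_i c_i(t)p_i$ with $c_i\in K[t]$, the nonzero summands have distinct leading monomials. Hence the $p_i$ are linearly independent over $K(t)$, and $r$ is at most the rank of $F$ as a polynomial in $u,s$ over $K(t)$.

The matrix defining $\rho_f(U,W_1)$ has entries in $\mathbb F[z]$. Substituting $z+C_2t$ for $z$ in it gives the coefficient matrix of $F$ with respect to $u,s$. A minor that is identically zero stays zero under this substitution, so $r\le\rho_f(U,W_1)$. □

As a first consequence, the inequality of Klivans and Shpilka can be reversed using one more Hankel matrix.

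**Corollary 10.** *Let $j\le n/2$, and let $G$ be the substitution $x_i\mapsto x_i+x_{j+i}$ for $i\le j$. Then*
$$\operatorname{rank}H_j(f)\le\operatorname{rank}_j(f)\le\operatorname{rank}H_j(f)\cdot\operatorname{rank}H_j(f\circ G).$$

*Proof.* We have $GE_{\le j}=E_{\le j}$ and $E_{>j}+GE_{>j}=V$. Apply Lemma 8 and Theorem 9. □

**Theorem 11.** *Let $n$ be even, and let $w^*(f)=\max_{A\in GL_n(\mathbb F)}w(f\circ A)$. Then*
$$w^*(f)\le D(f)\le w^*(f)^4.$$
*No exponent smaller than $4$ is valid for all even $n$ and all fields.*

*Proof.* Put $U_1=E_{\le n/2}$, $U_2=E_{>n/2}$ and $U_3=\{(u,u):u\in\mathbb F^{n/2}\}$. Any two of these are complementary, so $\rho_f(U_i,U_j)\le w^*(f)$ for $i\ne j$. By Theorem 9,
$$D(f)\le\rho_f(U_1,U_2+U_3)\,\rho_f(U_2,U_1+U_3)\le w^*(f)^4.$$
The lower bound is (1).

For the last claim, let $q(Y)=\operatorname{tr}(Y^2)$ on $n\times n$ matrices. This quadratic form has rank $n^2$ over $\mathbb Q$. Given $a$, choose a prime $p>2a$ such that $D(q^a)$ is the same over $\mathbb F_p$ as over $\mathbb Q$. Let $X(x)$ be the $n\times n$ matrix with $(i,l)$ entry $x_i^{p^{l-1}}$, and put $f=q(X(x))^a$ over $\mathbb F_p$.

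We have $X(u+v)=X(u)+X(v)$. Distinct monomials in $Y$ of degree less than $p$ become distinct monomials in $x$. So $D(f)=D(q^a)\ge\binom{a+n^2-1}{a}$.

For $A\in GL_n(\mathbb F_p)$ we have $X(Ax)=AX(x)$. Therefore $q(X(Ax))=\sum_{i,l}Z_{il}Z_{li}$, where $Z=X(x)A$. Row $i$ of $Z$ depends only on $x_i$, so at most $n^2/4$ distinct products involve both sides of a partition of the variables. Lemma 6 gives $w^*(f)\le(a+1)^{n^2/4+1}$. Letting $a\to\infty$ shows that a valid exponent is at least $(n^2-1)/(n^2/4+1)$, which tends to $4$. □

## 4 Detecting Partial Derivatives in Two Coordinate Systems

We now allow only two coordinate systems, and we let the programs choose their reading orders. The matrices that we need are the following.

**Definition 12.** *An invertible matrix with columns $a_1,\dots,a_n$ is* $(s,\delta)$-good *if both of these conditions hold.*

1. *The space $V$ is spanned by vectors each of which is a combination of at most $s$ of the $e_i$, and also a combination of at most $s$ of the $a_i$.*
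2. *The list $e_1,\dots,e_n,a_1,\dots,a_n$ still spans $V$ after any at most $\delta n$ of its members are deleted.*

We build them from the lossless expanders of Capalbo, Reingold, Vadhan and Wigderson.

**Theorem 13.** [9] *There are constants $\Delta\ge2$ and $\delta>0$ such that, for all large $n$, one can construct in polynomial time a bipartite multigraph with the following properties. It has $2n$ left vertices, each of degree $\Delta$, and at most $n/2$ right vertices. Every set $Z$ of at most $\delta n$ left vertices has at least $\frac78\Delta|Z|$ neighbors.*

(When $n$ is not a power of two, delete left vertices from a larger graph.)

**Lemma 14.** *There are absolute constants $s,\delta>0$ such that, for every field and all large $n$, an $(s,\delta)$-good matrix $A_n$ with entries in the prime field can be constructed in polynomial time.*

*Proof.* Take the graph of Theorem 13. Split each right vertex of degree $g$ into $\lceil g/(4\Delta)\rceil$ vertices of degree at most $4\Delta$. No neighborhood shrinks, and there are now at most $n/2+2n\Delta/(4\Delta)=n$ right vertices. Add isolated vertices until there are exactly $n$. Let $P$ and $Q$ be the top and bottom halves of the $2n\times n$ zero-one adjacency matrix.

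Next, reset the diagonal entries of $P$ in order, each to $0$ or $1$, so that all leading principal minors are nonzero. This is possible because the $j$-th minor is an affine function of the $j$-th diagonal entry, and its slope is the previous minor (or $1$, if $j=1$). Do the same for $Q$. Both matrices are now invertible, with at most $s=4\Delta+1$ nonzero entries in each column. Put $A_n=PQ^{-1}$.

The columns of $P$ span $V$. Since $P=A_nQ$, the $j$-th column equals $\sum_iP_{ij}e_i=\sum_iQ_{ij}a_i$. This proves the first condition.

If the second condition fails, some nonzero row vector $\xi$ annihilates all but at most $\delta n$ members of the list. Then $\zeta=(\xi,-\xi A_n)$ has a nonempty support $Z$ of size at most $\delta n$, and
$$\zeta\begin{pmatrix}P\\Q\end{pmatrix}=\xi P-\xi A_nQ=0.$$
By expansion, at least $2\cdot\frac78\Delta|Z|-\Delta|Z|>|Z|$ right vertices are joined to $Z$ by exactly one edge. The rows indexed by $Z$ were altered in at most $|Z|$ columns altogether. So some column still has exactly one nonzero entry in these rows, which contradicts the displayed equation. □

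A *segment* of a program is a set of consecutive layers. The next lemma is essentially the rank bound of [2].

**Lemma 15.** *Let $f$ have an oblivious program of width $w$, and fix at most $r$ segments. Let $S$ index the variables that are not read outside these segments, and let $T$ index those that are not read inside them. Then $\rho_f(E_S,E_T)\le w^{2r}$.*

*Proof.* Substitute $z+u+v$ for $x$, where $u$ is supported on $S$ and $v$ on $T$. The layers inside the segments do not involve $v$, and the other layers do not involve $u$. Expand the matrix product over the indices at the at most $2r$ segment boundaries. This gives at most $w^{2r}$ terms of the form $a(u)b(v)$ over $\mathbb F(z)$. □

Combining these lemmas with Theorem 9 gives our main result.

**Theorem 16.** *There is an absolute constant $c$ such that the following holds over every field, for all $k\ge1$ and $n\ge ck$. If $f$ and $f\circ A_n$ both have read-$k$ oblivious programs of width at most $w$, then*
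$$D(f)\le w^{(2k)^{ck}}.$$

*Proof.* Write $A=A_n$. Take $c$ large enough that $A$ exists and $\ell=\lfloor\delta n/(2sk)\rfloor\ge1$. Then $\ell\ge\delta n/(4sk)$. Each program has at most $kn$ layers, so we can cut it into at most $m=\lceil4sk^2/\delta\rceil$ segments of at most $\ell$ layers each.

Fix a spanning set of $V$ as in Definition 12, and for each of its vectors $v$ fix the two sparse expansions. Let $\tau(v)$ be the set of segments of the first program that read some $x_i$ with $e_i$ in the first expansion. Define $\tau'(v)$ in the same way from the second program and the expansion in the $a_i$. Both sets have size at most $sk$. Group the vectors according to the pair $(\tau(v),\tau'(v))$. There are at most $(m+1)^{2sk}$ groups.

Let $U$ be the span of one group, with pair $(\tau,\tau')$. Lemma 15 gives sets $S,T$ for the first program and $\tau$, and sets $S',T'$ for the second program and $\tau'$. By construction $U\subseteq E_S$ and $U\subseteq AE_{S'}$. Therefore
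$$\rho_f(U,E_T)\le w^{2sk},\qquad \rho_f(U,AE_{T'})\le\rho_{f\circ A}(E_{S'},E_{T'})\le w^{2sk}.$$

Each of $T$ and $T'$ omits at most $sk\ell\le\delta n/2$ indices. The second condition of Definition 12 gives $E_T+AE_{T'}=V$, and so $\rho_f(U,V)\le w^{4sk}$ by Theorem 9.

The spaces $U$ of the different groups together span $V$. Applying Theorem 9 again,
$$D(f)=\rho_f(V,V)\le w^{4sk(m+1)^{2sk}}.$$
Since $s$ and $\delta$ are constants, the exponent is at most $(2k)^{ck}$ for large enough $c$. □

### 4.1 Discussion

Together with (1) and Theorem 3, this answers the questions of the introduction. Example 5 shows that one coordinate system would not suffice.

**Corollary 17.** *Fix $k\ge1$. For a sequence of $n$-variate polynomials $f_n$, the following are equivalent.*

1. *$D(f_n)$ is polynomially bounded.*
2. *$w^*(f_n)$ is polynomially bounded.*
3. *$f_n$ and $f_n\circ A_n$ have read-$k$ oblivious programs of polynomial width.*

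Results about the first class therefore apply to the third. In characteristic zero, where $\deg f<D(f)$, such polynomials are learnable in polynomial time [4, 12] with no knowledge of either reading order. They also have explicit hitting sets of polynomial size, by the recent construction of Bhardwaj *et al.* [5] for low-dimensional derivative spaces.

As a lower bound, Theorem 16 says that one of $f$ and $f\circ A_n$ needs read-$k$ width at least $D(f)^{1/(2k)^{ck}}$. For example, the product of the $n$ linear forms given by the rows of $A_n$ needs width at least $2^{n/(2k)^{ck}}$.

## 5 Classifying Rational Changes of Coordinates

When the variable order is fixed, much simpler matrices work. Split $n=mN$ variables into $m$ consecutive blocks of length $N$. An $m\times m$ matrix $A$ acts on the blocks as $A^{(N)}=A\otimes I_N$.

**Definition 18.** *A matrix $A\in GL_m(\mathbb F)$ is* detecting *if there is a constant $C$ such that*
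$$D(f)\le\big(w(f)\,w(f\circ A^{(N)})\big)^C$$
*for all $N$ and all $f$ in $mN$ variables.*

In this section $e_i$ denotes the standard basis of $\mathbb F^m$, and $a_i$ the columns of $A$. For vectors $u,v,\dots\in\mathbb F^m$ we write $[u,v,\dots]$ for $\operatorname{span}(u,v,\dots)\otimes\mathbb F^N$. By Lemma 8,
$$\begin{aligned}\rho_f([e_1,\dots,e_j],[e_{j+1},\dots,e_m])&\le w(f),\\ \rho_f([a_1,\dots,a_j],[a_{j+1},\dots,a_m])&\le w(f\circ A^{(N)}).\end{aligned}\tag{2}$$
We begin with an example for $m=3$.

**Theorem 19.** *Let $X,Y,Z$ be blocks of length $N$, and let $g=f(X+Y,\,X+Y+Z,\,Y+Z)$. Over every field,*
$$D(f)\le(w(f)\,w(g))^3.$$
*In characteristic zero no smaller exponent is valid for all $N$.*

*Proof.* Here $a_1=e_1+e_2$, $a_2=e_1+e_2+e_3$ and $a_3=e_2+e_3$. Thus $e_1=a_2-a_3$ and $e_3=a_2-a_1$. Theorem 9 gives
$$\begin{aligned}
\rho_f([e_1],V)&\le\rho_f([e_1],[e_2,e_3])\;\rho_f([e_1],[a_1]),\\
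\rho_f([e_3],V)&\le\rho_f([e_3],[e_1,e_2])\;\rho_f([e_3],[a_3]),\\
\rho_f([a_1],V)&\le\rho_f([a_1],[e_3])\;\rho_f([a_1],[a_2,a_3]).
\end{aligned}$$
In each line, (2) bounds the first factor by $w(f)$ and the second by $w(g)$. Since $[e_1]+[e_3]+[a_1]=V$, the inequality follows.

For optimality let $q_\pm=xx'+y(y'\pm x'\pm z')+zz'$, a form of rank $6$. Applying the substitution to $(x,y,z)$ and to $(x',y',z')$ turns $q_-$ into $q_+$. At the five cuts of the order $x,x',y,y',z,z'$, the terms involving both sides form a single product:
$$x\cdot x',\qquad \pm x'\cdot y,\qquad y\cdot(y'\pm z'),\qquad \pm y\cdot z',\qquad (z\pm y)\cdot z'.$$
Take $X=(x_1,x_1',\dots,x_M,x_M')$, and similarly $Y$ and $Z$. Let $f$ be the $a$-th power of the sum of the $M$ copies of $q_-$. Lemma 6 gives $w(f),w(g)\le(a+1)^{M+1}$ and $D(f)\ge\binom{a+6M-1}{a}$. Letting $a\to\infty$, a valid exponent is at least $(6M-1)/(2M+2)$, which tends to $3$. □

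### 5.1 Quadratic Forms Are the Only Obstruction

We show that a derivation like the one above exists unless a quadratic form prevents it. This is a statement of linear algebra.

**Lemma 20.** *Let $\perp$ be a symmetric relation on $\mathbb Q^m$ such that $u^\perp=\{v:u\perp v\}$ is a subspace for every $u$. Let $(e_i)$ and $(a_i)$ be bases with $e_i\perp e_j$ and $a_i\perp a_j$ for $i\ne j$. Then either $u\perp v$ for all $u,v$, or some nonzero symmetric bilinear form is diagonal in both bases.*

*Proof.* For a subspace $U$ put $U^\perp=\bigcap_{u\in U}u^\perp$. By symmetry it is enough to intersect over a spanning set of $U$. Assume that $R=(\mathbb Q^m)^\perp$ is not the whole space.

*Step 1: We may assume $R=0$.* Each $e_i^\perp$ is either the whole space or the span of the other $e_j$. So $R$ is spanned by some of the $e_i$, and likewise by some of the $a_i$. The relation descends to $\mathbb Q^m/R$, the remaining vectors form two bases there, and a form on the quotient pulls back. So let $R=0$. In coordinates with respect to $(e_i)$ we then have $e_i^\perp=\{x:x_i=0\}$.

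*Step 2: Tight subspaces.* We claim that $\dim U+\dim U^\perp\le m$ for every $U$. Choose $S$ with $U^\perp\oplus E_{\bar S}=\mathbb Q^m$, so that $|S|=\dim U^\perp$. A vector in $U\cap E_S$ is orthogonal to both summands, and hence is zero. This proves the claim.

Call $U$ *tight* if equality holds, and call a nonzero vector tight if its span is. All $E_S$ and all $a_i$ are tight. If $U$ and $W$ are tight, then
$$\begin{aligned}\dim(U+W)^\perp+\dim(U\cap W)^\perp&\ge\dim(U^\perp\cap W^\perp)+\dim(U^\perp+W^\perp)\\&=2m-\dim(U+W)-\dim(U\cap W).\end{aligned}$$
So $U+W$ and $U\cap W$ are tight. In particular, if $p$ is tight and its coordinate projection to $E_S$ is nonzero, then this projection is tight, since it spans $(\langle p\rangle+E_{\bar S})\cap E_S$.

For $i\ne j$ let $\Gamma_{ij}$ be the set of $\lambda$ for which $e_i-\lambda e_j$ is tight. For such $\lambda$, the space $(e_i-\lambda e_j)^\perp$ is a hyperplane that does not contain $e_i$. So there is a unique scalar $\phi_{ij}(\lambda)$ with
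$$\phi_{ij}(\lambda)e_i+e_j\ \perp\ e_i-\lambda e_j,$$
and it is zero exactly when $\lambda=0$. The vector on the left is also orthogonal to every $e_l$ with $l\ne i,j$. Hence every tight vector $p=e_i-\sum_{j\ne i}\lambda_je_j$ satisfies
$$p^\perp=\Big\{x:\ x_i=\sum_{j\ne i}\phi_{ij}(\lambda_j)x_j\Big\}.\tag{3}$$

*Step 3: Multiplication.* If $0\ne\lambda\in\Gamma_{ij}$, then rescaling shows that $1/\lambda\in\Gamma_{ji}$ and $\phi_{ji}(1/\lambda)=1/\phi_{ij}(\lambda)$.

Now let $i,j,l$ be distinct, $\lambda\in\Gamma_{ij}$ and $\mu\in\Gamma_{jl}$. The vector $e_i-\lambda\mu e_l$ spans $\langle e_i-\lambda e_j,\,e_j-\mu e_l\rangle\cap E_{\{i,l\}}$, so it is tight. By (3), the vector $\phi_{ij}(\lambda)\phi_{jl}(\mu)e_i+\phi_{jl}(\mu)e_j+e_l$ is orthogonal to both $e_i-\lambda e_j$ and $e_j-\mu e_l$. It is therefore orthogonal to $e_i-\lambda\mu e_l$, which gives
$$\phi_{il}(\lambda\mu)=\phi_{ij}(\lambda)\phi_{jl}(\mu).\tag{4}$$

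It follows that the condition "$i=j$ or $\Gamma_{ij}\ne\{0\}$" is an equivalence relation. The support of any tight vector lies in one class. Fix a class $S$. We look for a form $\beta(x,y)=\sum_{i\in S}h_ix_iy_i$. Only the $a_j$ supported in $S$ impose conditions on it, and there are at most $|S|$ of them. If $|S|\le2$, this gives fewer than $|S|$ homogeneous linear equations, so a nonzero solution exists. Assume from now on that $|S|\ge3$.

*Step 4: Addition.* Let $i,j,l\in S$ be distinct, let $\lambda,\lambda'\in\Gamma_{ij}$, and let $0\ne\nu\in\Gamma_{il}$. The following three vectors are tight:

- $p=e_i-\lambda e_j-\nu e_l$, which spans $\langle e_i-\lambda e_j,\,e_l\rangle\cap\langle e_i-\nu e_l,\,e_j\rangle$;
- $p'=\nu e_l-\lambda'e_j$, which spans $\langle e_i-\lambda'e_j,\,e_i-\nu e_l\rangle\cap E_{\{j,l\}}$;
- $p+p'=e_i-(\lambda+\lambda')e_j$, which spans $\langle p,p'\rangle\cap E_{\{i,j\}}$.

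Put
$$y=\phi_{ij}(\lambda')e_i+e_j+\frac{\phi_{ij}(\lambda')}{\phi_{il}(\nu)}e_l,\qquad x=y+\phi_{ij}(\lambda)e_i.$$
By (3), $y$ is orthogonal to $e_i-\lambda'e_j$ and $e_i-\nu e_l$, and hence to $p'$. Since $e_i\perp p'$, we get $x\perp p'$. Also $x\perp p$ by (3). Thus $x\perp p+p'$, which means that
$$\phi_{ij}(\lambda+\lambda')=\phi_{ij}(\lambda)+\phi_{ij}(\lambda').$$

*Step 5: The form.* Any two nonzero rationals $\lambda,\lambda'$ satisfy $b\lambda=b'\lambda'$ or $b\lambda+b'\lambda'=0$ for some positive integers $b,b'$. So additivity gives $\phi_{ij}(\lambda)=c_{ij}\lambda$ for a constant $c_{ij}\ne0$. By Step 3, $c_{ji}=1/c_{ij}$ and $c_{il}=c_{ij}c_{jl}$. Hence there are nonzero numbers $h_i$, for $i\in S$, with $c_{ij}=h_j/h_i$.

With these $h_i$, equation (3) says that $p^\perp=\{x:\beta(p,x)=0\}$ for every tight $p$ supported in $S$. In particular $\beta(a_i,a_j)=0$ for $i\ne j$. □

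**Theorem 21.** *Let $\mathbb F$ have characteristic zero. A matrix $A\in GL_m(\mathbb Q)$ is detecting if and only if there is no nonzero diagonal matrix $\Lambda$ such that $A^{\mathsf T}\Lambda A$ is diagonal. If such a $\Lambda$ exists, then for every $N$ there is an $f$ with $\bar w(f),\bar w(f\circ A^{(N)})\le N+1$ and $D(f)\ge2^{N-1}$.*

*Proof.* Suppose that $\Lambda$ exists. The quadratic form $q$ with matrix $\Lambda\otimes I_N$ has rank at least $N$ and is diagonal in both coordinate systems. Apply Lemma 6 to $f=q^N$.

Suppose that no $\Lambda$ exists. For $u,v\in\mathbb Q^m$, write $u\perp v$ if there is a constant $C$ such that
$$\rho_f([u],[v])\le\big(w(f)\,w(f\circ A^{(N)})\big)^C\quad\text{for all $N$ and $f$.}$$
Since $[v+v']\subseteq[v]+[v']$, Theorem 9 shows that each $u^\perp$ is a subspace. The remaining hypotheses of Lemma 20 follow from (2). So $e_i\perp e_j$ for all $i$ and $j$, including $i=j$. Finally, $D(f)\le\prod_{i,j}\rho_f([e_i],[e_j])$ by Theorem 9. □

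## 6 Fooling Random and Fourier Coordinates

Rationality was used only in Step 5 of Lemma 20, but it cannot be dropped. We construct polynomials whose derivative space has the largest possible order of magnitude, $d^n$ in degree $d$, and whose width is small in several prescribed coordinate systems. In this section $\mathbb F=\mathbb C$, and implied constants may depend on everything except the growing parameters $d$ and $t$.

**Lemma 22.** *Let $L^-\subseteq L\subseteq L^+$ be finitely generated additive subgroups of $\mathbb C$. Let $L$ have rank $M\ge1$, and let $L^+/L^-$ have rank $b$. Let $h:L^+\to\mathbb Z$ be a positive definite quadratic form, and put $h(v)=\sum_ih(v_i)$ for row vectors $v$. Let $\mathcal B\subset GL_n(\mathbb C)$ be a finite set such that each $B\in\mathcal B$ satisfies*
$$(L^-)^n\subseteq L^nB\subseteq(L^+)^n,\qquad h(vB)=\kappa_B\,h(v)\quad(v\in L^n)$$
*for some $\kappa_B>0$. Then for infinitely many $d$ there is an $f$ of degree at most $d$ with*
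$$D(f)=\Omega(d^n),\qquad \bar w(f\circ B)=O\big(d^{\,1+(nb+2)/M}\big)\quad(B\in\mathcal B).$$

*Proof.* For large $t$ let $Y=\{y\in L:h(y)\le t^2\}$ and $S=\{v\in L^n:h(v)\le t^2\}$. Then $S\subseteq Y^n$. Counting lattice points in ellipsoids gives $|Y|=\Theta(t^M)$ and $|S|=\Theta(t^{nM})$. Put $d=2n|Y|$ and
$$f(x)=\sum_{v\in S}\ \sum_{j=0}^d\frac{(v\cdot x)^j}{j!}.$$

Let $R$ be the matrix with entries $v^\alpha/\alpha!$, whose rows are indexed by $|\alpha|\le d/2$ and whose columns are indexed by $v\in S$. Interpolation on the grid $Y^n$ shows that $R$ has full column rank. So $R^{\mathsf T}$ is surjective, $R$ is injective, and $RR^{\mathsf T}$ has rank $|S|$. But $RR^{\mathsf T}$ is a submatrix of the coefficient matrix of $f(x+y)$. Hence $D(f)\ge|S|=\Omega(d^n)$.

The polynomial $f\circ B$ is given by the same formula, with $S$ replaced by
$$SB=\{u\in L^nB:\ h(u)\le\kappa_Bt^2\}.$$
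Fix a partition $x=(x',x'')$, and write $u=(u',u'')$ accordingly. Let the *type* of $u'$ consist of the integer $h(u')$ and the classes of its entries in $L^+/L^-$. The group $L^nB$ contains $(L^-)^n$, so whether $(u',u'')$ lies in $SB$ depends on $u'$ only through its type.

Each entry of $u'$ lies in a ball of radius $O(t)$ in $L^+$, and this ball meets $O(t^b)$ classes. So $O(t^{nb+2})$ types occur, and $SB$ is a disjoint union of that many product sets $S'\times S''$. One product set contributes
$$\sum_{i=0}^d\Big(\sum_{u'\in S'}\frac{(u'\cdot x')^i}{i!}\Big)\Big(\sum_{u''\in S''}\sum_{l=0}^{d-i}\frac{(u''\cdot x'')^l}{l!}\Big),$$
which has rank at most $d+1$. Since $t=\Theta(d^{1/M})$, the bound follows. □

We apply the lemma twice. The groups in the first application are modeled on the sets that Konyagin and Łaba [13] use for sums of transcendental dilates.

**Theorem 23.** *Let $n=mN$.*

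*(a) Let $A_1,\dots,A_r$ be $m\times m$ complex matrices whose $rm^2$ entries are algebraically independent over $\mathbb Q$, and let $\epsilon>0$. For infinitely many $d$ there is an $f$ of degree at most $d$ such that $D(f)=\Omega(d^n)$, while $\bar w(f)$ and all $\bar w(f\circ A_j^{(N)})$ are $O(d^{1+\epsilon})$.*

*(b) Let $m\ge3$, let $\omega$ be a primitive $m$-th root of unity, and let $A=(\omega^{jl})_{0\le j,l<m}$. For infinitely many $d$ there is an $f$ of degree at most $d$ such that $D(f)=\Omega(d^n)$, while $\bar w(f)$ and $\bar w(f\circ A^{(N)})$ are $O(d^2)$.*

*Proof.* (a) Let $\mathcal B$ consist of the identity and the matrices $A_j^{(N)}$. Let $L_e$ be the additive group generated by the products of at most $e$ entries of the matrices $A_j$ and $A_j^{-1}$. Its rank $M_e$ is nondecreasing in $e$ and satisfies
$$e+1\le M_e\le(e+1)^{2rm^2}.$$
Since the growth is polynomial, $(M_{e+1}-M_{e-1})/M_e$ tends to $0$ along a subsequence. Choose $e\ge1$ with $n(M_{e+1}-M_{e-1})+2\le\epsilon M_e$. Take $L^-=L_{e-1}$, $L=L_e$ and $L^+=L_{e+1}$. The inclusions in Lemma 22 hold, and it remains to find $h$.

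Let $\mathcal R=\bigcup_eL_e$, which is a ring. By algebraic independence, each $r$-tuple $\theta$ of invertible matrices defines a ring homomorphism $y\mapsto y(\theta)$ from $\mathcal R$ to $\mathbb C$ that sends $A_j$ to $\theta_j$.

The unitary matrices with entries in $\mathbb Q(i)$ are Zariski dense in $\mathbb C^{m\times m}$. Indeed, the skew-Hermitian matrices over $\mathbb Q(i)$ are dense, since they form the rational span of a complex basis. The Cayley transform $X\mapsto(I-X)(I+X)^{-1}$ is a birational involution that sends them to unitary matrices.

So no nonzero $y\in\mathcal R$ vanishes at all tuples of such matrices. The rational span of $L^+$ is finite-dimensional, so there is a finite set $\Theta$ of these tuples at which no nonzero element of this span vanishes identically. Put
$$h(y)=c_0\sum_{\theta\in\Theta}|y(\theta)|^2,$$
where the positive integer $c_0$ clears denominators. This form is positive definite on $L^+$. For $B\in\mathcal B$ each $B(\theta)$ is unitary, and hence
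$$h(vB)=c_0\sum_{\theta\in\Theta}\|v(\theta)B(\theta)\|^2=h(v).$$
Lemma 22 now applies.

(b) Take $\mathcal B=\{I,A^{(N)}\}$, $L=L^+=\mathbb Z[\omega]$ and $L^-=mL$. Then $M\ge2$ and $b=0$. The inclusions hold because $mA^{-1}=\bar A$. Let
$$h(y)=\operatorname{Tr}_{\mathbb Q(\omega)/\mathbb Q}(y\bar y)=\sum_\sigma|\sigma(y)|^2,$$
where $\sigma$ ranges over the embeddings of $\mathbb Q(\omega)$ in $\mathbb C$. This form is integral and positive definite. Since $AA^*=mI$, we have $h(vA^{(N)})=m\,h(v)$. Apply Lemma 22. □

### 6.1 Discussion

The entries of a random real matrix with a continuous density are algebraically independent with probability one. Taking $N=1$ and $n$ large in Theorem 23, we see that neither such a matrix nor the Fourier matrix can replace $A_n$ in Theorem 16. Taking $m$ fixed and $N$ large, we see that neither is detecting.

Yet the Fourier matrix has no obstruction $\Lambda$. For $m\ge3$ every residue modulo $m$ is a sum of two distinct residues. So if $A^{\mathsf T}\Lambda A$ is diagonal, all Fourier coefficients of the diagonal of $\Lambda$ vanish. The existence of $\Lambda$ is a rank condition on a linear system, so it defines a proper algebraic subset of the matrices. Thus for $m\ge3$, every invertible rational matrix outside a proper algebraic subset is detecting, while almost no real matrix is.

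Three questions remain open. First, we have no description of all detecting matrices over $\mathbb C$. Second, the examples of Theorem 23 have degree much larger than $n$, and we do not know whether a random $n\times n$ matrix works when the degree is polynomial in $n$. Third, our optimality example for Theorem 11 uses positive characteristic. In characteristic zero, Lemma 6 applied to $\sum_ix_i^2$ shows that the best exponent is at least $2$, so it lies between $2$ and $4$.
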